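\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,natbib,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Halmos}{\hfill$\square$}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\Sig}{\Sigma^{p}_{2}}
\newcommand{\OPTo}{\mathrm{OPT}^{o}}
\newcommand{\OPTp}{\mathrm{OPT}^{p}}
\newcommand{\problembox}[1]{\begin{center}\fbox{\begin{minipage}{13cm}#1\end{minipage}}\end{center}}

\title{\bf The Approximation Threshold of Stackelberg Dynamic Location Planning under Cumulative Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

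\begin{document}
\maketitle

\begin{abstract}
When unmet demand accumulates, a firm that announces the schedule of a temporary facility risks seeing a competitor collect that demand first.
Silva, Carvalho and Jena modelled this situation as a Stackelberg game and proved that its optimistic variant is $\Sig$-complete.
Their theorem does not cover the pessimistic variant, and does not say whether good schedules are easier to find than optimal ones.
We prove that both variants are $\Sig$-complete for every fixed profit-splitting factor $\rho\in[0,1]$, even with unit rewards, demands in $\{0,1\}$, and customers who consider at most two locations.
On such instances, with location set $\I$ and $\rho>0$, it is $\Sig$-hard to approximate the leader's profit within a factor $|\I|/2-|\I|^{\varepsilon}$.
This is sharp, including the constant $1/2$: we give a polynomial-time algorithm with ratio $|\I|/2+O_\rho(\kappa)$ when rewards are identical and customers consider at most $\kappa$ locations.
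If rewards depend on the location, or if $\rho=0$, approximation is $\Sig$-hard even within factors exponential in $|\I|$.

\medskip
\noindent\textbf{Keywords:} Facility Location, Stackelberg Competition, Cumulative Demand, Polynomial Hierarchy, Approximation Algorithms.
\end{abstract}

\section{Introduction}

Pop-up stores and other temporary facilities serve one region at a time.
Demand in the other regions often persists, so the value of a visit depends on how long its customers have been waiting \citep{SCJa}.
A monopolist can exploit this by postponing visits.
Under competition, postponing is risky, because a rival who knows the schedule can arrive one period earlier.

\citet{SCJb} capture this tension in the \emph{Competitive Dynamic Facility Location Problem under Cumulative Customer Demand} (CDFLP-CCD).
A leader commits to a location for \emph{her} facility in each period, and a follower then schedules \emph{his} facility so as to maximize his own profit.
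When both occupy the same location, she receives a fraction $\rho$ of the revenue.
The follower breaks ties in her favour in the optimistic variant, and against her in the pessimistic one.
Theorem~1 of \citet{SCJb} states that the optimistic variant is $\Sig$-complete.
Its reduction takes $\rho=1/2$, has customers who consider up to four locations, and separates two values of the leader's profit that differ by a single unit.
It is therefore compatible with the existence of an approximation scheme.

In this work, we determine how much of the optimal profit the leader can secure efficiently.
Let $\I$ be the set of locations and $\kappa$ the largest number of locations that a customer considers.
Our contributions are the following:
\begin{enumerate}
\item We prove that both variants are $\Sig$-complete for every fixed $\rho\in[0,1]$, already with unit rewards, demands in $\{0,1\}$ and $\kappa=2$. This statement fails for $\kappa=1$ unless $\mathrm{NP}=\Sig$.
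\item On the same instances, we prove that approximation within $|\I|/2-|\I|^{\varepsilon}$ is $\Sig$-hard for all fixed $\rho>0$ and $\varepsilon\in(0,1)$, however the follower breaks ties.
\item We give a polynomial-time algorithm for identical rewards with ratio $|\I|/2+O(\kappa/\rho+1/\rho^{2})$. For fixed $\rho>0$ and $2\le\kappa=o(|\I|)$, the approximation threshold is thus $(1/2+o(1))|\I|$. For unrestricted $\kappa$, it is $\Theta(|\I|)$.
\item We show that the algorithm needs both of its hypotheses. With location-dependent rewards, or with $\rho=0$, approximation is $\Sig$-hard within factors exponential in $|\I|$.
\end{enumerate}

Section~\ref{sec:literature} discusses earlier work, and Section~\ref{sec:formulation} defines the problem.
Section~\ref{sec:methods} presents the hardness results and the algorithm, and Section~\ref{sec:conclusion} lists the questions that remain open.
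Appendix~\ref{apx:proofs} contains the proofs.

\section{Literature Review}
\label{sec:literature}

We review complexity results for location problems in Section~\ref{sec:lit-location} and for other bilevel problems in Section~\ref{sec:lit-bilevel}.
Section~\ref{sec:relation} explains what we borrow from them and what we add.

\subsection{Complexity of Competitive Location Problems}
\label{sec:lit-location}

The best understood leader--follower location model is the $(r|p)$-centroid problem, a zero-sum game with one period.
\citet{NSW} prove that it is $\Sig$-hard and study its approximability, and \citet{DKP} extend the hardness to the Euclidean plane.
\citet{Mel} analyzes the complexity of a single-period model in which two firms each maximize their own profit and customers follow known preferences.
For a zero-sum spatial assignment game, \citet{Car} show that it is NP-complete to decide whether the leader can earn anything, and they give an additive approximation.
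Demand does not accumulate in any of these models.
The monopolistic problem with cumulative demand is studied by \citet{SCJa}.
For the competitive problem, the only hardness theorem that we know of is that of \citet{SCJb}.

\subsection{Hardness of Bilevel Problems}
\label{sec:lit-bilevel}

General frameworks give $\Sig$-completeness for large families of interdiction and min-max regret problems \citep{GW,GOW}.
Problems in which the players have separate objectives have been classified for knapsacks \citep{CCLW}, shortest paths \citep{HW} and independent sets \citep{Mul}.
The first two of these works also contain inapproximability results under the assumption $\mathrm{P}\neq\mathrm{NP}$.

\subsection{Relation to Our Work}
\label{sec:relation}

Bilevel reductions can often give each player separate items and a separate objective function.
In the CDFLP-CCD, both players use the same locations and collect the same rewards.
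The leader can therefore enter any gadget intended for the follower.
\citet{SCJb} deter her by making such moves cost her revenue.
This does not suffice for a large gap, since she would give up all revenue in the gadgets to obtain a much larger prize.
We build a gadget in which no deviation helps her, even if she disregards her revenue there, and then amplify one decision of the follower into a gap of almost $|\I|/2$.

Some ingredients are known.
Like \citet{SCJb}, we reduce from $\exists\forall$3SAT and use timed demands to assign one choice to each period.
Selecting one literal per clause subject to conflicts is the encoding of \citet{Karp}, and \citet{Mul} uses an extra vertex to record the outcome of such a selection by a follower.
The chain of rewards behind Theorem~\ref{thm:rewards} imitates Bertrand undercutting.
For $\rho=1$, one of the two schedules in our algorithm is the ``be the leader'' rule of online learning \citep{KV}; we modify it to withstand co-location when $\rho<1$.

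\section{Mathematical Formulation}
\label{sec:formulation}

We use the model of \citet{SCJb}, with one facility per player and no logistics costs.
We write schedules as sequences of locations instead of binary vectors.

\subsection{Problem Definition}

An instance consists of locations $\I$, customers $\J$, periods $1,\dots,T$, and a splitting factor $\rho\in[0,1]$.
Location $i$ pays a reward $r_i>0$ per unit of demand.
Customer $j$ has a nonempty \emph{consideration set} $C_j\subseteq\I$, strictly ordered by a ranking $\succ_j$ with first element $\mathrm{top}(j)$.
We put $\kappa=\max_j|C_j|$.
A ``customer $u\succ v$'' is one who considers only $u$ and $v$ and prefers $u$.
In period $s$, customer $j$ spawns a demand $d^s_j\ge0$.
All data are rational.

The leader chooses a schedule $\y=(y_1,\dots,y_T)$, and the follower then chooses $\z=(z_1,\dots,z_T)$.
Entries belong to $\I\cup\{\emptyset\}$, where $\emptyset$ means that the player opens nothing.
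The demand $d^s_j$ is served in the first period $t\ge s$, if any, in which $y_t\in C_j$ or $z_t\in C_j$.
It is served at the open location $i\in C_j$ that $j$ ranks highest, and it pays $r_id^s_j$ to the player who opened $i$.
If $y_t=z_t=i$, the leader receives the fraction $\rho$ of this amount and the follower receives the rest.
Summing over all demands gives the profits $\pi^L(\y,\z)$ and $\pi^F(\y,\z)$.

\subsection{Stylized Formulations}

Let $\F(\y)$ be the set of \emph{optimal reactions} to $\y$, that is, of schedules $\z$ that maximize $\pi^F(\y,\z)$.
The optimistic and pessimistic values are
\[
\OPTo=\max_{\y}\max_{\z\in\F(\y)}\pi^L(\y,\z)
\qquad\text{and}\qquad
\OPTp=\max_{\y}\min_{\z\in\F(\y)}\pi^L(\y,\z).
\]
Every other tie-breaking rule gives a value between these two.
In either variant, the \emph{value} of $\y$ is the inner maximum or minimum.
An $\alpha$-approximation algorithm returns a schedule whose value is at least $1/\alpha$ times the optimum.
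Factors $\alpha$ below $1$ are read as $1$.

\section{Complexity and Solution Methods}
\label{sec:methods}

Section~\ref{sec:complexity} states the main hardness theorem, and Section~\ref{sec:algorithm} gives the matching algorithm.
Section~\ref{sec:rewards} treats the instances that the algorithm does not cover.

\subsection{Theoretical Complexity}
\label{sec:complexity}

We consider the following decision problems.

\problembox{
{\bf Decision versions of the CDFLP-CCD}:\\
{\sc instance}: An instance as in Section~\ref{sec:formulation} and a rational number $\Pi>0$.\\
{\sc question}: Is $\OPTo\ge\Pi$ (optimistic variant)? Is $\OPTp\ge\Pi$ (pessimistic variant)?}

We say that \emph{approximation within $\alpha$ is $\Sig$-hard} if a $\Sig$-complete problem can be mapped in polynomial time to instances and thresholds $\Pi$ such that
\[
\text{YES}\ \Longrightarrow\ \OPTp\ge\Pi,
\qquad\qquad
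\text{NO}\ \Longrightarrow\ \OPTo<\Pi/\alpha .
\]
Such a reduction applies to all tie-breaking rules at once.

\begin{theorem}
\label{thm:hardness}
Fix a rational $\rho\in[0,1]$, and restrict the CDFLP-CCD to instances with $r_i=1$ for all $i$, $d^t_j\in\{0,1\}$ for all $j$ and $t$, and $\kappa=2$.
\begin{enumerate}
\item[(i)] The optimistic and the pessimistic decision versions are $\Sig$-complete.
\item[(ii)] If $\rho>0$, approximation within $|\I|/2-|\I|^{\varepsilon}$ is $\Sig$-hard for every fixed $\varepsilon\in(0,1)$.
\item[(iii)] If $\rho=0$, approximation within $|\I|^{c}$ is $\Sig$-hard for every fixed $c\ge1$.
\end{enumerate}
\end{theorem}

The reduction has two phases.
In the first, a quantified formula determines whether the leader can keep the follower away from one special location.
In the second, $2N$ equally valuable markets appear and $N$ periods remain.
The follower can collect one market per period whatever the leader does, so small incentives decide which markets he takes.
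If she has won the first phase, he leaves $N$ markets to her.
Otherwise he preempts her, and she obtains at most one.

Since the gap is hard for $\Sig$, it also withstands methods that solve polynomially many mixed-integer linear programs of polynomial size.

\begin{corollary}
\label{cor:oracle}
Unless $\Sig=\mathrm{P}^{\mathrm{NP}}$, no polynomial-time algorithm with an NP oracle achieves the factors of Theorem~\ref{thm:hardness}, in either variant.
\end{corollary}

The next result shows that $\kappa=2$ cannot be replaced by $\kappa=1$ in Theorem~\ref{thm:hardness}, unless $\mathrm{NP}=\Sig$.

\begin{proposition}
\label{prp:loyal}
If $\kappa=1$ and $\rho\in\{0,1\}$, both decision versions belong to NP.
\end{proposition}

\subsection{Approximation Algorithm}
\label{sec:algorithm}

Throughout this section, $\rho>0$ and rewards are identical, so we scale them to $r_i=1$.
Define
\[
K=\lceil1/\rho\rceil,\qquad
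\mu=\kappa-1+1/\rho,\qquad
V_t=\max_{i\in\I}\sum_{j:\,i\in C_j}d^t_j,\qquad
V=\sum_{t=1}^{T}V_t .
\]
Thus $V_t$ is the most that one location can serve of the demand spawned in period $t$.
Let $D$ be the total demand, and let $D'$ be the demand spawned in periods $t\le T-K+1$.
We build one schedule that is good when $V$ is large and another that is good when $V$ is small.

\subsubsection{Myopic Schedule}

Let $h_t(i,i')$ be the leader's revenue in period $t$ from the demand spawned in that same period, when $y_t=i$ and $z_t=i'$.
Put
\[
g_t=\max_{i\in\I}\ \min_{i'\in\I\cup\{\emptyset\}}h_t(i,i'),\qquad G=\sum_{t=1}^{T}g_t .
\]
The \emph{myopic schedule} $\y^M$ opens a maximizing location $i$ in each period.

\begin{lemma}
\label{lem:myopic}
We have $\pi^L(\y^M,\z)\ge G$ for every $\z$. Moreover, $G\ge V/\mu$ and $G\ge\rho D/|\I|$.
\end{lemma}

\subsubsection{Rotating Schedule}

The bound $\rho D/|\I|$ loses a factor $\rho$ to co-location.
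The leader can recover it by moving among equally good locations: a follower who stays with her concedes $K$ shares of size $\rho\ge1/K$, and one who moves ahead concedes a full share.

The \emph{rotating schedule} $\y^R$ is built period by period.
Suppose that $y^R_1,\dots,y^R_{t-1}$ are known.
A demand $d^s_j$ with $s\le t$ is \emph{cancelled at $t$} if
\[
y^R_{s'}\in C_j\quad\text{for some } s' \text{ with } s\le s'\le\min\{t-1,\ s+K-2\}.
\]
The \emph{score} $S^t_i$ is the sum of the demands $d^s_j$ with $s\le t$ and $\mathrm{top}(j)=i$ that are not cancelled at $t$.
We let $y^R_t$ be a location of maximum score.
Note that a demand which escapes cancellation during its first $K-1$ periods counts towards the score forever, even after it has been served.

\begin{lemma}
\label{lem:rotating}
We have $\pi^L(\y^R,\z)\ge\big(D'-(K-1)V\big)/|\I|$ for every $\z$.
\end{lemma}

\subsubsection{Approximation Guarantee}

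The follower can always run the leader's schedule one period early.
When $V$ is small, this limits her to about half of the demand, which explains the constant $1/2$.

\begin{lemma}
\label{lem:half}
We have $2\,\OPTo\le D'+(2K-1)V$.
\end{lemma}

Algorithm~\ref{alg:main} returns the schedule with the better guarantee.
It never computes an optimal reaction.

\begin{algorithm}[ht]
\caption{Myopic or Rotating Schedule}
\label{alg:main}
\begin{algorithmic}
\REQUIRE An instance with identical rewards and $\rho>0$
\STATE Compute $G$, $V$ and $D'$
\IF{$G\ge(D'-(K-1)V)/|\I|$}
\STATE Return $\y^M$
\ELSE
\STATE Return $\y^R$
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:algorithm}
For identical rewards and $\rho>0$, Algorithm~\ref{alg:main} returns in polynomial time a schedule $\y$ such that $\pi^L(\y,\z)\ge\OPTo/\alpha$ for every schedule $\z$, where
\[
\alpha=\min\left\{\frac{|\I|}{2}+\frac{(3K-2)\,\mu}{2},\ \frac{|\I|}{\rho}\right\}.
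\]
In particular, it is an $\alpha$-approximation algorithm for both variants.
\end{theorem}

For example, when $\rho=1/2$ and $\kappa=2$, the factor $|\I|/2+6$ is achievable in polynomial time, whereas the factor $|\I|/2-|\I|^{\varepsilon}$ is $\Sig$-hard.
Theorem~\ref{thm:algorithm} and Corollary~\ref{cor:oracle} together give the threshold.

\begin{corollary}
\label{cor:threshold}
Assume $\Sig\ne\mathrm{P}^{\mathrm{NP}}$, fix a rational $\rho\in(0,1]$, and let rewards be identical.
On instances with $\kappa\le k(|\I|)$, where $2\le k(|\I|)=o(|\I|)$, the best ratio achievable in polynomial time is $(1/2+o(1))|\I|$.
Without a bound on $\kappa$, it is $\Theta(|\I|)$.
Both statements hold for either variant, with or without an NP oracle.
\end{corollary}

\subsection{Location-Dependent Rewards}
\label{sec:rewards}

When rewards vary, the follower may undercut the leader at a location that customers prefer and that pays slightly less.
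A chain of such locations produces an exponential gap.

\begin{theorem}
\label{thm:rewards}
Fix rationals $\rho\in[0,1]$ and $\gamma>1$, and let the data be encoded in binary.
\begin{enumerate}
\item[(i)] If $\gamma(1-\rho)<1$, approximation within $\gamma^{|\I|}$ is $\Sig$-hard for location-dependent rewards.
\item[(ii)] If $\rho=0$, approximation within $\gamma^{|\I|}$ is $\Sig$-hard even for identical rewards and $\kappa=2$.
\end{enumerate}
\end{theorem}

\section{Conclusion}
\label{sec:conclusion}

The $\Sig$-completeness of the CDFLP-CCD holds for both variants and all splitting factors, and the hardness persists under very coarse approximation.
With identical rewards, a fixed positive splitting factor and consideration sets of sublinear size, the problem passes from $\Sig$-hard to polynomial at the factor $(1/2+o(1))|\I|$.
With arbitrary rewards, even exponential factors are $\Sig$-hard.

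Three questions remain open.
When customers may consider a constant fraction of all locations, our bounds place the leading constant between $1/2$ and $1/\rho$ without determining it.
We also do not classify the case $\kappa=1$ with $0<\rho<1$, to which the matching argument of Proposition~\ref{prp:loyal} does not apply.
Finally, our reductions use demands that vary over time, and constant demands might allow better guarantees.

\appendix

\section{Mathematical Proofs}
\label{apx:proofs}

Appendix~\ref{apx:hardness} proves the complexity results, and Appendix~\ref{apx:approximation} analyzes the algorithm.

\subsection{Hardness Proofs}
\label{apx:hardness}

All reductions start from the following $\Sig$-complete problem \citep{Sto,Wra}.

\problembox{
{\bf $\exists\forall$3SAT}:\\
{\sc instance}: A 3CNF formula $E$ with $m\ge1$ clauses, whose variables are divided into existential variables $x_1,\dots,x_n$, with $n\ge1$, and universal variables.\\
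{\sc question}: Is there an assignment of $x_1,\dots,x_n$ that has no extension satisfying $E$?}

\subsubsection{Core Gadget}

We first build from $E$ a \emph{core} instance with unit rewards and $\tau=n+m+1$ periods.
Neither the construction nor its analysis depends on $\rho$.

\paragraph{Locations.}
There is a set $\X=\{x_1,\neg x_1,\dots,x_n,\neg x_n\}$ of literal locations.
The other locations form one \emph{layer} per period:
\begin{align*}
\I_t&=\{o_t,\,o'_t,\,e_t\} && (1\le t\le n),\\
\I_{n+c}&=\{o_{n+c},\,o'_{n+c}\}\cup\{(c,\lambda):\lambda\text{ is a literal of clause }c\} && (1\le c\le m),\\
\I_\tau&=\{p,\,q\}.
\end{align*}
The locations $o_t$ and $o'_t$ are \emph{neutral}.
The locations $e_t$ and $(c,\lambda)$ are \emph{active}, and they form the set $\A$.
Define the \emph{bonuses}
\[
\beta(e_t)=2m,\qquad \beta(c,\lambda)=2,\qquad \beta(q)=2m(n+1)-1,
\]
and let $\beta=0$ at $p$ and at the neutral locations.

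\paragraph{Link customers.}
The following customers spawn demand in period $1$ only:
\begin{itemize}
\item customers $x_t\succ e_t$ and $\neg x_t\succ e_t$ for each $t\le n$, with demand $2m$ each;
\item a customer $\neg\lambda\succ(c,\lambda)$ for each location $(c,\lambda)$ with $\lambda\in\X$, with demand $2m$;
\item a customer $(c,\lambda)\succ(c',\neg\lambda)$ whenever $c<c'$ and both locations exist, with demand $2m$;
\item a customer $v\succ q$ for each $v\in\X$, with demand $2m$;
\item a customer $v\succ q$ for each $v\in\A$, with demand $2m(n+1)$.
\end{itemize}
Let $\Lambda$ be their total demand, and let $\Lambda(v)$ be the total demand of those who consider $v$.
Every bonus is at most $\Lambda$.

\paragraph{Anchor customers.}
Put $W=\tau\Lambda+1$.
For each $t$ and each $v\in\I_t$, one customer considers only $v$ and spawns the demand $tW+\beta(v)-\Lambda(v)>0$, in period $t$ only.
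Consequently,
\begin{equation}
\label{eq:face}
\text{the customers who consider } v\in\I_t \text{ have total demand } tW+\beta(v).
\end{equation}
The core has $\kappa=2$ and polynomially bounded integer demands.
We denote its number of locations by $\nu$.

We call $\z$ \emph{improvable} against $\y$ if $\pi^F(\y,\z')\ge\pi^F(\y,\z)+1$ for some $\z'$.

\begin{lemma}
\label{lem:core}
The core has the following properties.
\begin{enumerate}
\item[(a)] If $E$ is a YES instance, there is a schedule $\y^\star$ with $y^\star_\tau=\emptyset$ against which every $\z$ with $z_\tau\ne q$ is improvable.
\item[(b)] If $E$ is a NO instance and $\y,\z$ are any schedules with $p\notin\{y_\tau,z_\tau\}$, then $\z$ is improvable against $\y$.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof.}
The \emph{surplus} of period $t$ is the follower's revenue in that period minus $tW$.
The surplus of $\z$ is the sum of these quantities over all periods.

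If $z_t\in\I_t$, then period $t$ has surplus at most $\beta(z_t)\le\Lambda$, by \eqref{eq:face}.
If $z_t\notin\I_t$, the follower earns at most $(t-1)W+\Lambda$ in period $t$.
This follows from \eqref{eq:face} if $z_t$ lies in an earlier layer, and in the other cases he can serve only link customers.
So a schedule with $z_t\notin\I_t$ for some $t$ has surplus at most $\tau\Lambda-W=-1$.
On the other hand, if $y_\tau\ne p$, he obtains surplus $0$ by opening a neutral location of $\I_t$ other than $y_t$ in each period $t<\tau$, and then $p$.
In both parts, we may therefore assume that $z_t\in\I_t$ for all $t$.

\medskip\noindent\emph{Part (a).}
Take an assignment of $x_1,\dots,x_n$ with no satisfying extension.
Let $\y^\star$ open the true literal of $x_t$ in each period $t\le n$, and nothing afterwards.
If the follower opens neutral locations and then $q$, he misses exactly the $n$ link customers between $q$ and the true literals.
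His surplus is then $\beta(q)-2mn=2m-1$.

Now let $z_\tau=p$, so that period $\tau$ has surplus $0$.
Each period $t\le n$ has surplus at most $0$, because the leader serves the customer $y^\star_t\succ e_t$, whose demand equals $\beta(e_t)$.
Each of the $m$ clause periods has surplus at most $2$, and we claim that one of them has surplus at most $0$.
This is clear if he opens a neutral location in one of them.
Otherwise he selects a literal $\lambda_c$ from every clause $c$.
As the assignment has no satisfying extension, either some $\lambda_c$ is an existential literal that it makes false, or $\lambda_c=\neg\lambda_{c'}$ for some $c'<c$.
In both cases, a link customer of $(c,\lambda_c)$ has been served before period $n+c$, and that period has surplus at most $2-2m\le0$.
Hence $\z$ has surplus at most $2m-2$ and is improvable.

\medskip\noindent\emph{Part (b).}
Here $z_\tau=q$ and $y_\tau\ne p$.
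Suppose first that some player opens a location of $\A\cup\{q\}$ before period $\tau$.
Then a customer $v\succ q$ with $v\in\A$ is served before $\tau$, so period $\tau$ has surplus at most $\beta(q)-2m(n+1)=-1$.
Replacing $z_\tau$ by $p$ raises this surplus to $0$ and leaves the earlier periods unchanged.

Suppose now that nobody opens a location of $\A\cup\{q\}$ before $\tau$.
In particular, $z_t$ is neutral for all $t<\tau$.
Let $U=\X\cap\{y_1,\dots,y_{\tau-1}\}$.
Let $n_0$ and $n_2$ be the numbers of existential variables with no literal in $U$ and with both literals in $U$, respectively.
Since $|U|=n-n_0+n_2$, the surplus of $\z$ is at most
\begin{equation}
\label{eq:default}
\beta(q)-2m|U|=2m(n_0-n_2+1)-1 .
\end{equation}
Define $\z'$ as follows, always taking neutral locations in $\I_t\setminus\{y_t\}$.
\begin{itemize}
\item In period $t\le n$, open $e_t$ if $x_t$ has no literal in $U$, and a neutral location otherwise.
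\item If $n_2\ge1$, open neutral locations in all clause periods.
\item If $n_2=0$, then $U$ is a partial assignment of the existential variables. Since $E$ is a NO instance, some assignment satisfies $E$ and makes all literals of $U$ true. In period $n+c$, open a location $(c,\lambda)$ with $\lambda$ true under this assignment.
\item In period $\tau$, open $p$.
\end{itemize}
Consider a link customer of an active location opened by $\z'$.
The other location of this customer is $q$, a literal outside $U$, or a location $(c',\lambda')$ with $\lambda'$ false.
Neither $\y$ nor $\z'$ opens any of these before $\tau$, and $\y$ opens no active location before $\tau$.
So each period $t$ has surplus exactly $\beta(z'_t)$.
The surplus of $\z'$ is thus $2mn_0$ if $n_2\ge1$, and $2m(n_0+1)$ if $n_2=0$.
In both cases it exceeds \eqref{eq:default} by at least $1$. \Halmos

\medskip
An \emph{extension} of the core multiplies all core demands by a positive integer $\theta$, and adds new locations, new customers, and periods after $\tau$.
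We require that the demand which new customers spawn in periods $1,\dots,\tau$ always pays less than $\theta$ in total.

\begin{lemma}
\label{lem:extension}
In an extension, let $\z\in\F(\y)$, and suppose that $\z$ opens no core location after period $\tau$.
\begin{enumerate}
\item[(a)] If $E$ is a YES instance and $\y$ begins with $\y^\star$, then $z_\tau=q$.
\item[(b)] If $E$ is a NO instance, then $p\in\{y_\tau,z_\tau\}$.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof.}
Suppose that the conclusion fails.
Truncate both schedules after period $\tau$ and replace new locations by $\emptyset$.
This does not change the follower's revenue from core customers.
Lemma~\ref{lem:core} provides an improving core schedule, which we substitute for the first $\tau$ entries of $\z$.
His revenue from core customers grows by at least $\theta$.
His revenue from demand spawned after $\tau$ is unchanged, and his remaining revenue falls by less than $\theta$.
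This contradicts $\z\in\F(\y)$. \Halmos

\subsubsection{Proof of Theorem~\ref{thm:hardness}}
\label{apx:main}

\paragraph{Membership.}
The argument is standard.
Profits are computable in polynomial time, and
\begin{align*}
\OPTo\ge\Pi&\iff\exists\y,\z\ \forall\z':\ \pi^L(\y,\z)\ge\Pi\ \text{ and }\ \pi^F(\y,\z')\le\pi^F(\y,\z),\\
\OPTp\ge\Pi&\iff\exists\y,\z\ \forall\z':\ \pi^L(\y,\z')\ge\Pi\ \text{ or }\ \pi^F(\y,\z')<\pi^F(\y,\z).
\end{align*}
In the second line, the forward implication follows by taking $\z\in\F(\y)$.
The converse holds because no $\z'\in\F(\y)$ satisfies the strict inequality.
Both problems are therefore in $\Sig$.

\paragraph{Reduction.}
Let $K=\lceil1/\rho\rceil$ if $\rho>0$, and $K=1$ if $\rho=0$.
Let $N\ge2$ and $\Gamma>K$ be integers, to be chosen at the end.
We extend the core with $\theta=4N^3+1$.
We add $N$ periods, the locations $\Q=\{a_1,\dots,a_N,b_1,\dots,b_N\}$ with unit rewards, and three groups of customers.
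\begin{itemize}
\item \textbf{Switch customers.} For each $k$, a customer $p\succ a_k$ spawns demand $4N^2$ in period $\tau$. Their total demand is less than $\theta$, as required.
\item \textbf{Pair customers.} For each ordered pair of distinct $u,v\in\Q$, a customer $u\succ v$ spawns demand $1$ in period $\tau+1$. Their total demand is less than $4N^2$.
\item \textbf{Bulk customers.} For each $v\in\Q$, a customer who considers only $v$ spawns demand $B=\Gamma R$ in period $\tau+1$. Here $R$ is the total demand of the core, switch and pair customers.
\end{itemize}
The threshold is $\Pi=NB$.

We refer to period $\tau+k$ as \emph{round} $k$, and write $\bar y_k=y_{\tau+k}$ and $\bar z_k=z_{\tau+k}$.
A location is \emph{fresh} in round $k$ if it belongs to $\Q$ and nobody opened it in rounds $1,\dots,k-1$.
Given $\y$, we call $\z$ \emph{saturated} if, in every round $k$, the location $\bar z_k$ is fresh and, when $\rho>0$, differs from $\bar y_k$.

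A saturated schedule earns $NB$ from bulk customers.
One always exists, since the leader avoids at least $N$ locations of $\Q$ in all rounds.
Any other schedule earns at most $B$ from bulk customers in each round, and at most $B-B/K$ in some round.
Its total profit is at most $NB-B/K+R<NB$.
Hence every optimal reaction is saturated, and Lemma~\ref{lem:extension} applies to it.

\paragraph{Positive Direction.}
Let $E$ be a YES instance.
Let $\y$ consist of $\y^\star$ followed by $b_1,\dots,b_N$, and let $\z\in\F(\y)$.
By Lemma~\ref{lem:extension}, $z_\tau=q$.
Since $y_\tau=\emptyset$, no switch customer is served in period $\tau$.

If the follower continues with $a_1,\dots,a_N$, he earns $NB$ from bulk customers and serves all switch customers.
A saturated continuation that omits some $a_k$ loses at least $4N^2$ from switch customers, which exceeds the demand of all pair customers.
So $\z$ spends its $N$ rounds on $a_1,\dots,a_N$, in some order.
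The leader then serves the bulk customers of $b_1,\dots,b_N$ alone, and $\OPTp\ge NB=\Pi$.

\paragraph{Negative Direction.}
Let $E$ be a NO instance, let $\y$ be arbitrary, and let $\z\in\F(\y)$.
By Lemma~\ref{lem:extension}, $p$ is open in period $\tau$, so all switch customers are served then.
Saturated schedules that agree with $\z$ up to period $\tau$ thus differ in profit only through the pair customers.

For a saturated schedule, call round $k$ a \emph{win} if $\bar y_k$ is fresh and differs from $\bar z_k$.
The leader earns $B$ from bulk customers in a win.
She earns nothing from them in other rounds, because co-location occurs only if $\rho=0$.
Let $w_k$ be the number of wins before round $k$.
In round $k$, there are $2N-k-w_k$ fresh locations other than $\bar z_k$, and a pair customer is still unserved exactly when both of its locations are fresh.
The follower serves the two pair customers between $\bar z_k$ and each other fresh location, except that in a win he loses the customer $\bar y_k\succ\bar z_k$.
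His revenue from pair customers is therefore
\begin{equation}
\label{eq:pairs}
\sum_{k=1}^{N}2(2N-k)\ -\sum_{k\text{ is a win}}\big(2(N-k)+1\big).
\end{equation}
Every win strictly reduces this quantity.

Call round $k$ \emph{new} if $\bar y_k\in\Q\setminus\{\bar y_1,\dots,\bar y_{k-1}\}$.
Only new rounds can be wins.
Define a schedule $\z'$ that agrees with $\z$ up to period $\tau$, as follows.
If $\rho=0$, put $\bar z'_k=\bar y_k$ for every new round $k$.
If $\rho>0$, put $\bar z'_{k-1}=\bar y_k$ for every new round $k\ge2$.
Fill the remaining rounds with distinct locations of $\Q$ that the leader avoids in all rounds.
Then $\z'$ is saturated.

If $\rho=0$, there is no win against $\z'$.
If $\rho>0$, the only possible win is round $1$, and it is a win against $\z'$ only if it is one against every saturated schedule.
Thus the wins against $\z$ include those against $\z'$.
By \eqref{eq:pairs} and the optimality of $\z$, there are no others.
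The leader earns at most $R$ from non-bulk customers, so
\begin{equation}
\label{eq:no}
\OPTo\le(\Gamma+1)R\quad\text{if }\rho>0,
\qquad\qquad
\OPTo\le R\quad\text{if }\rho=0 .
\end{equation}

\paragraph{Choice of Parameters.}
If $\rho>0$, take $N=\nu^{\lceil1/\varepsilon\rceil}$ and $\Gamma=N+K$.
Then $(N-1)(\Gamma+1)<N\Gamma$, so NO instances have $\OPTo<\Pi/(N-1)$.
Since $|\I|=2N+\nu$ and $|\I|^{\varepsilon}\ge\nu\ge\nu/2+1$, we have $N-1\ge|\I|/2-|\I|^{\varepsilon}$.

If $\rho=0$, take $N=2$ and $\Gamma=|\I|^{\lceil c\rceil}$.
NO instances then have $|\I|^{c}\,\OPTo\le B<\Pi$.

In both cases, each customer spawns a polynomially bounded integer demand $d$ in a single period.
Replacing this customer by $d$ copies with demand $1$ changes no profit and keeps the reduction polynomial.
This proves (ii) and (iii).
Together with membership, they imply (i). \Halmos

\subsubsection{Proof of Theorem~\ref{thm:rewards}}

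Part (ii) follows from the reduction of Appendix~\ref{apx:main} and from \eqref{eq:no}, with $N=2$ and $\Gamma=\lceil\gamma\rceil^{|\I|}$, if we do not replace customers by copies.
We prove part (i).

\paragraph{Reduction.}
Fix a rational $\delta$ with $1-\rho<\delta<1/\gamma$.
Since $\gamma\delta<1$, we can choose $N\ge2$ with $N=O(\nu)$ and $2\gamma^{\nu+3}(\gamma\delta)^{N-1}\le1$.
We extend the core with $\theta=3$ and one more period $T=\tau+1$.
The new locations are $a$ and $b$, with reward $1$, and $c_1,\dots,c_N$, where $c_k$ has reward $\delta^{k-1}/2$.
There are four new customers.
\begin{itemize}
\item A switch customer $p\succ a$ spawns demand $2$ in period $\tau$.
\item A customer who considers only $c_1$ spawns demand $2$ in period $T$.
\item Two bulk customers, with rankings $c_N\succ\dots\succ c_1\succ a$ and $c_N\succ\dots\succ c_1\succ b$, each spawn demand $B$ in period $T$.
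\end{itemize}
Let $R$ be the total demand of all non-bulk customers.
No reward exceeds $1$, so these customers pay at most $R$ in total.
We take $B$ to be the least integer with
\[
\delta^{N-1}\min\{1-\delta,\ \delta-(1-\rho)\}\,B>R,
\]
and set $\Pi=B$.
All numbers have polynomial encoding length.

The last entry of an optimal reaction must maximize the follower's revenue in period $T$.
Suppose that $y_T\in\{a,b\}$.
He earns $B$ from bulk customers at $c_1$, and also at the other location of $\{a,b\}$.
With any other choice he earns at most $\delta B$ from them.
Since $(1-\delta)B>R$, he makes one of the first two choices.
In particular, Lemma~\ref{lem:extension} applies whenever $y_T\in\{a,b\}$.

\paragraph{Positive Direction.}
Let $E$ be a YES instance, and let the leader play $\y^\star$ followed by $b$.
Every optimal reaction has $z_\tau=q$, so the switch customer is still unserved in period $T$.
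The follower earns $B+2$ at $a$ and $B+1$ at $c_1$.
He opens $a$, and the leader earns at least $B$.
Hence $\OPTp\ge\Pi$.

\paragraph{Negative Direction.}
Let $E$ be a NO instance and let $\z\in\F(\y)$.
We bound the leader's revenue from bulk customers.
\begin{itemize}
\item If $y_T\in\{a,b\}$, the switch customer is served in period $\tau$, by Lemma~\ref{lem:extension}. The follower earns $B+1$ at $c_1$ and only $B$ with his alternative. He opens $c_1$ and serves both bulk customers.
\item If $y_T=c_k$ with $k<N$, he earns $\delta^{k}B$ at $c_{k+1}$. Any choice outside $\{c_{k+1},\dots,c_N\}$ gives him at most $(1-\rho)\delta^{k-1}B+R<\delta^{k}B$. Again he serves both bulk customers.
\item If $y_T=c_N$, she earns at most $\delta^{N-1}B$ from them. With any remaining choice she earns nothing from them.
\end{itemize}
Thus $\OPTo\le\delta^{N-1}B+R<2\delta^{N-1}B$.
As $|\I|=\nu+N+2$, the choice of $N$ gives $\gamma^{|\I|}\,\OPTo<B=\Pi$. \Halmos

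\subsubsection{Proof of Corollary~\ref{cor:oracle}}

All profits of an instance are rationals of polynomial encoding length over a common denominator.
Given $\y$, binary search with an NP oracle therefore finds the follower's optimal profit.
A second binary search finds the value of $\y$ in either variant.
Apply this to the output of an $\alpha$-approximation algorithm on the instances of Theorem~\ref{thm:hardness}.
The value is at least $\Pi/\alpha$ exactly when $E$ is a YES instance, so $\exists\forall$3SAT would belong to $\mathrm{P}^{\mathrm{NP}}$. \Halmos

\subsubsection{Proof of Proposition~\ref{prp:loyal}}

It suffices to compute the value of a given $\y$ in polynomial time.
If $\rho=1$, a follower who co-locates could open nothing instead without changing either profit, so in that case we forbid co-location.

For each location $i$, cut the horizon after every period in which the leader opens $i$.
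Call the resulting nonempty intervals the \emph{blocks} of $i$.
Since $\kappa=1$, the demand that customers of $i$ spawn in a block is served within that block or never.
For a block with last period $e$, let $P(t)$ be $r_i$ times the demand that they spawn from the start of the block to period $t$.
If the follower's last visit to $i$ in the block is in period $t$, he earns $P(t)$ from the block.
If he makes no visit, he earns $0$.
The leader earns the rest of $P(e)$ if $y_e=i$, and nothing otherwise.

Deleting all but the last visit in each block thus preserves both profits.
The schedules that remain are the matchings between periods and blocks, where a period is adjacent to a block if the corresponding visit lies in the block and is allowed.
Both profits are affine functions of the incidence vector of the matching.
Maximizing $\pi^F$, and then maximizing or minimizing $\pi^L$, is a bipartite matching problem with lexicographic weights, which is solvable in polynomial time. \Halmos

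\subsection{Approximation Proofs}
\label{apx:approximation}

We use the notation of Section~\ref{sec:algorithm}. In particular, all rewards equal $1$.

\subsubsection{Proof of Lemma~\ref{lem:myopic}}

Earlier decisions do not affect the demand spawned in period $t$, so $\y^M$ earns at least $g_t$ in that period.
Some location is the first choice of customers holding at least a fraction $1/|\I|$ of this demand.
By opening it, the leader obtains at least the fraction $\rho$ of their demand.
Summing over $t$ gives $G\ge\rho D/|\I|$.

It remains to show that $V_t\le\mu g_t$.
For a set $J$ of customers, write $d(J)=\sum_{j\in J}d^t_j$.
We build locations $i_1,i_2,\dots$, and let $J_k$ be the set of customers $j$ who consider all of $i_1,\dots,i_k$ and rank them as $i_k\succ_j\dots\succ_j i_1$.
Choose $i_1$ with $d(J_1)=V_t$.
Given $i_k$, the definition of $g_t$ provides a reply $i'$ with $h_t(i_k,i')\le g_t$.

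If $i'\in\{i_k,\emptyset\}$, then $\rho\,d(J_k)\le g_t$, and we stop.
Otherwise we put $i_{k+1}=i'$.
When $i_k$ and $i_{k+1}$ are open, the customers of $J_k\setminus J_{k+1}$ choose $i_k$, so $d(J_k)-d(J_{k+1})\le g_t$.

If we stop at a step $k\le\kappa$, then $V_t\le(k-1)g_t+g_t/\rho\le\mu g_t$.
Otherwise we reach $J_{\kappa+1}$, which is empty because nobody ranks $\kappa+1$ locations.
Then $V_t\le\kappa g_t\le\mu g_t$. \Halmos

\subsubsection{Proof of Lemma~\ref{lem:rotating}}

Write $\y=\y^R$ and fix $\z$.
Let $\Phi_t=\max_iS^t_i$, with $\Phi_0=0$.
Let $\sigma_t$ be the last period $s\le t$ with $z_s\ne y_s$, and let $\sigma_t=0$ if there is none.
Let $P_t$ be the demand of the customers with $\mathrm{top}(j)=y_t$ that is spawned by period $t$ and is not served before $t$ under $(\y,\z)$.
In period $t$, the leader earns at least $P_t$ if $z_t\ne y_t$, and at least $\rho P_t\ge P_t/K$ if $z_t=y_t$.

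We first show that
\begin{equation}
\label{eq:pending}
P_t\ge\Phi_t-\Phi_\ell\qquad\text{whenever}\quad\max\{\sigma_{t-1},\,t-K\}\le\ell\le t-1 .
\end{equation}
Split the demands $d^s_j$ counted in $\Phi_t=S^t_{y_t}$ into those with $s\le\ell$ and those with $s>\ell$.
Those with $s\le\ell$ are not cancelled at $\ell$ either, so they sum to at most $\Phi_\ell$.
Consider one with $s>\ell$.
Then $s+K-2\ge t-1$.
As the demand is not cancelled at $t$, the leader opens no location of $C_j$ in periods $s,\dots,t-1$.
Since $s>\sigma_{t-1}$, the follower opens the same locations as she does in these periods.
The demand is therefore counted in $P_t$, which proves \eqref{eq:pending}.

Now define the potential
\[
\Psi_t=\frac1K\sum_{k=0}^{K-1}\Phi_{\max\{\sigma_t,\,t-k\}},
\]
so that $\Psi_0=0$.
We claim that the leader earns at least $\Psi_t-\Psi_{t-1}$ in period $t$.
\begin{itemize}
\item If $z_t\ne y_t$, then $\sigma_t=t$ and $\Psi_t=\Phi_t$. Moreover, $\Psi_{t-1}$ is an average of values $\Phi_\ell$ with $\ell$ in the range of \eqref{eq:pending}. Hence $\Psi_t-\Psi_{t-1}\le P_t$.
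\item If $z_t=y_t$, then $\sigma_t=\sigma_{t-1}$, and the two sums share $K-1$ terms. By \eqref{eq:pending},
\[
\Psi_t-\Psi_{t-1}=\frac1K\left(\Phi_t-\Phi_{\max\{\sigma_{t-1},\,t-K\}}\right)\le\frac{P_t}{K}.
\]
\end{itemize}
Summing over $t$ gives $\pi^L(\y,\z)\ge\Psi_T$.

Finally, the cancelled demand of period $s$ belongs to customers who consider one of at most $K-1$ locations, so it amounts to at most $(K-1)V_s$.
For every $t$ with $\max\{0,T-K+1\}\le t\le T$, we thus have
\[
|\I|\,\Phi_t\ \ge\ \sum_{s\le t}\sum_{j\in\J}d^s_j-(K-1)V\ \ge\ D'-(K-1)V .
\]
Since $\Psi_T$ is an average of such values $\Phi_t$, the lemma follows. \Halmos

\subsubsection{Proof of Lemma~\ref{lem:half}}

Let $\z\in\F(\y)$.
Let $M$ be the sum of the demands $d^s_j$ such that $y_t\in C_j$ for some $t\ge s$.
Clearly $\pi^L(\y,\z)\le M$.
Define $\z'$ by $z'_t=y_{t+1}$ for $t<T$ and $z'_T=\emptyset$.

For a demand $d^s_j$ counted in $M$, let $t$ be the first period with $t\ge s$ and $y_t\in C_j$.
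The demands with $t=s$ sum to at most $V$.
If $t>s$, then $z'_{t-1}\in C_j$, while the leader opens no location of $C_j$ in periods $s,\dots,t-1$.
Under $\z'$, the follower then receives this demand in full.
Hence
\[
\pi^F(\y,\z)\ge\pi^F(\y,\z')\ge M-V\ge\pi^L(\y,\z)-V .
\]
Next, if $s>T-K+1$, the two players open at most $2(K-1)$ locations from period $s$ onwards.
They serve at most $2(K-1)V_s$ of the demand spawned in period $s$, so
\[
\pi^L(\y,\z)+\pi^F(\y,\z)\le D'+2(K-1)V .
\]
The two inequalities give $2\pi^L(\y,\z)\le D'+(2K-1)V$. \Halmos

\subsubsection{Proof of Theorem~\ref{thm:algorithm}}

Both schedules, as well as $G$, $V$ and $D'$, can be computed in polynomial time from their definitions.
Put
\[
A=\max\left\{G,\ \frac{D'-(K-1)V}{|\I|}\right\}.
\]
By Lemmas~\ref{lem:myopic} and~\ref{lem:rotating}, the returned schedule earns at least $A$ against every $\z$.
We have $D'\le|\I|A+(K-1)V$ by the definition of $A$, and $V\le\mu A$ by Lemma~\ref{lem:myopic}.
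Lemma~\ref{lem:half} now gives
\[
2\,\OPTo\le|\I|A+(3K-2)V\le\big(|\I|+(3K-2)\mu\big)A .
\]
Lemma~\ref{lem:myopic} also gives $\OPTo\le D\le|\I|A/\rho$.
Hence $\OPTo\le\alpha A$.
Since $\OPTp\le\OPTo$, the guarantee holds for both variants. \Halmos

\end{document}
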